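# Lossless Convex Lifting of Ambient-Space Riccati Observers, with Application to Dual-IMU Relative Pose-Velocity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riccati observers that treat a rotation as a free $3\times3$ matrix converge globally, but they need more excitation than the estimation problem itself. This paper removes that loss with a fixed convex extension. We consider systems that are linear in a vector state and in one rotation driven by measured angular velocities, with a polynomially bounded transition matrix. The ambient observer is cascaded with a gradient flow on a $10\times10$ matrix of second moments. For any positive gains, the cascade converges robustly, globally and exponentially if and only if the system is uniformly observable on $\mathbf{SO}(3)$. The underlying result is that the degree-two moment relaxation stably solves every system of linear equations on $\mathbf{SO}(3)$ with a unique nondegenerate solution. The convex hull of $\mathbf{SO}(3)$ does not suffice, nor does any polynomial lifting with only instantaneous linear output equations. For other regular compact algebraic constraint sets, some finite degree independent of the motion suffices. The results apply to dual-IMU relative navigation from position or line-of-sight measurements and, at a higher degree, to bounded accelerometer biases. Gyroscope biases are not estimated, and the sign of the bearing is not used.

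## 1. Introduction

Landing, docking and formation control require the pose and velocity of one vehicle relative to another, often without a reliable initial guess. A successful route to global convergence is to drop the constraint $R\in\mathbf{SO}(3)$ and run a Riccati observer in the ambient space. It was developed for attitude estimation by Batista et al. (2012) and extended to inertial navigation by Benahmed et al. (2025). Melis et al. (2026a) applied it in $\mathbb R^{15}$ to two vehicles that carry Inertial Measurement Units (IMUs).

The price is excitation. Nine matrix entries must be observable in place of three angles, and the ambient observer can fail on motions that determine the state. Observers designed on the group need less excitation, but their guarantees are typically local (Melis et al., 2026b). Reconstruction of a group element after the filter has been studied under observability of the embedded system (Liu and Shen, 2025). A global search over $\mathbf{SO}(3)$ at every instant would use all the information, at the cost of the convexity that makes the ambient design attractive. This raises the question of whether one fixed linear or convex model can retain all the observability of the nonlinear system.

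Convex models of rotations are well studied in optimization. They include the convex hull of $\mathbf{SO}(3)$ (Saunderson et al., 2015) and moment relaxations (Lasserre, 2001), which have been used for registration (Briales and González-Jiménez, 2017) and filtering (Teng et al., 2024). General exactness theorems reach a solution at an order that depends on the data (Lasserre et al., 2008; Nie, 2014). At the lowest order, the relaxation can fail even for a single rotation (Brynte et al., 2022). Its exactness at low noise is known under strict convexity or a restricted Slater condition (Cifuentes et al., 2022), and for a specific camera-pose formulation (Chen et al., 2026). Whether observability alone is enough has been left as a hypothesis (Song, 2026, Assumption 1).

In this work, we answer the question for the class of systems in Section 2.2. Our contributions are the following.

1. On $\mathbf{SO}(3)$, the degree-two moment relaxation recovers every unique nondegenerate solution of a system of linear equations, with a linear error bound. For any regular compact algebraic constraint set, a finite degree that does not depend on the equations does the same (Theorem 1).
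2. This yields a Lipschitz observer of fixed dimension that uses no knowledge of the excitation. It converges robustly and exponentially whenever any consistent estimator of the same model does (Theorem 2).
3. Two dual-IMU motions show that neither positivity nor the second degree can be dispensed with (Propositions 1 and 2). We also show that the standard least-squares relaxation is exact at low noise for well-posed problems of rank at least five, and that it can fail at rank four (Theorem 3).

The proof on $\mathbf{SO}(3)$ adapts the analysis of quartic sums of squares by Blekherman (2012), see also Blekherman et al. (2016), to forms with a prescribed zero. It combines that analysis with a parity argument.

Section 2 introduces the notation and the notion of observability. Section 3 puts the dual-IMU problem in the required form. Section 4 presents the observer and the main theorems. Section 5 examines simpler designs, and Section 6 concludes. Proofs are collected in the Appendix.

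## 2. Preliminary Material

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The matrix $\Omega_\times$ represents the cross product with $\Omega$, and $\pi_y=I_3-yy^\top$ for a unit vector $y$.

For a symmetric matrix $X$, the matrix $X_-\preceq0$ is obtained by setting the positive eigenvalues of $X$ to zero. The map $X\mapsto X_-$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|X_-\|^2$.

### 2.2 Observability on a Constraint Set

Consider the system

$$
\dot z=A(t)z+u(t)+w_z,\qquad \boldsymbol y=C(t)z+w_y,\qquad z=(x,p)\in\mathbb R^n\times\mathcal M. \tag{1}
$$

All signals are continuous, $A,C,u$ are known, and $w=(w_z,w_y)$ is a disturbance that keeps $p$ in $\mathcal M\subset\mathbb R^N$. The last $N$ rows of $A$ and $u$ vanish, so $p$ is constant when $w_z=0$. The transition matrix of $A$ is $\Phi(t,s)$.

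**Assumption 1** (Regular constraint set). The set has the form
$$\mathcal M=\{p\in\mathbb R^N\mid h(p)=0,\ |p|\le\rho\},$$
where the components of $h$ are polynomials of degree at most two. If $p\in\mathcal M$ and $\partial h(p)v=0$, then $v$ or $-v$ is the initial velocity of a $C^1$ curve in $\mathcal M$ starting at $p$.

The main case is $\mathcal M=\mathbf{SO}(3)$, with $p$ the vectorized rotation and $\rho^2=3$. Here $h=0$ states that the columns are orthonormal and that the third is the cross product of the first two.

**Assumption 2.** The matrix $C$ is bounded, and there are $c_0,a\geq0$ such that $\|\Phi(t,s)\|\le c_0(1+|t-s|)^a$ for all $s,t\ge0$.

**Definition 1** (Uniform observability on $\mathcal M$). A solution of (1) is *uniformly observable on $\mathcal M$* if there are $\delta,\mu>0$ such that, for all $t\ge\delta$,

$$
\int_{t-\delta}^{t}|C(s)\Phi(s,t)\tilde z|^2\,ds\ \ge\ \mu|\tilde z|^2 \tag{2}
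$$

for every $\tilde z=(\tilde x,\,p'-p(t))$ with $\tilde x\in\mathbb R^n$ and $p'\in\mathcal M$.

Thus the output separates the true state from every other admissible state. Classical uniform observability of $(A,C)$, which the ambient design requires, imposes (2) on all of $\mathbb R^{n+N}$.

## 3. Problem Description

Let $R\in\mathbf{SO}(3)$ be the orientation of a body relative to a target. Let $\xi$ and $\nu$ be their relative position and velocity, expressed in the body frame. The two IMUs measure the angular velocities $\Omega,\omega_T$ and the specific accelerations $a_B,a_T$. The model of Melis et al. (2026a) is

$$
\dot\xi=-\Omega_\times\xi+\nu,\qquad
\dot\nu=-\Omega_\times\nu+a_B-R^\top a_T,\qquad
\dot R=-\omega_{T\times}R+R\Omega_\times . \tag{3}
$$

The output is either the position $y=\xi$ or the bearing $y=\xi/|\xi|$. We assume that $a_T$ is bounded.

Integrate $\dot Z_B=Z_B\Omega_\times$ and $\dot Z_T=Z_T\omega_{T\times}$ from the identity, and set
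$$\xi^z=Z_B\xi,\qquad \nu^z=Z_B\nu,\qquad \Gamma=Z_BR^\top Z_T^\top .$$
Then

$$
\dot\xi^z=\nu^z,\qquad \dot\nu^z=Z_Ba_B-\Gamma Z_Ta_T,\qquad \dot\Gamma=0 . \tag{4}
$$

The output equations become

$$
Z_By=\xi^z\quad\text{(position)},\qquad 0=\pi_{Z_By}\,\xi^z\quad\text{(bearing)}. \tag{5}
$$

This is (1) with $x=(\xi^z,\nu^z)$ and $p=\operatorname{vec}\Gamma$. Assumption 2 holds with $a=2$.

Suppose next that the accelerometers have constant biases $\beta_B,\beta_T$, with a known bound $|\beta_T|\le\bar\beta$, where $\bar\beta>0$. The equation for $\nu^z$ then gains the terms $-Z_B\beta_B+\Gamma Z_T\beta_T$. The model is again of the form (1), with

$$
x=(\xi^z,\nu^z,\beta_B),\qquad p=(\operatorname{vec}\Gamma,\ \beta_T,\ \beta_T\otimes\operatorname{vec}\Gamma),\qquad \rho^2=3+4\bar\beta^2 . \tag{6}
$$

The set $\mathcal M$ is a graph over the product of $\mathbf{SO}(3)$ and a ball, and it satisfies Assumption 1.

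**Remark 1.** As in Melis et al. (2026a), a bearing enters through (5), with $C(t)$ treated as a known signal. This equation places the target on the line of sight, on either side of the camera. All statements below, including necessity, refer to this output equation.

## 4. Observer Design

The observer has two stages. The first is the ambient Riccati observer, which turns the measurements into linear equations on $p$. The second solves these equations in a convex lifting of $\mathcal M$.

### 4.1 Riccati observer in the ambient space

Fix $\theta>0$ and consider

$$
\begin{aligned}
\dot\Lambda&=-A^\top\Lambda-\Lambda A-\theta\Lambda+C^\top C,\qquad \Lambda(t_0)=I,\\
\dot\eta&=-(A^\top+\theta I)\eta+\Lambda u+C^\top\boldsymbol y .
\end{aligned} \tag{7}
$$

This is the Riccati observer (Hamel and Samson, 2017) in information form, with $P=\Lambda^{-1}$ and state weight $\theta P$. The matrix $\Lambda$ is positive definite, but it may approach singularity.

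As in the regressor filters of Kreisselmeier (1977), the residual $\chi=\eta-\Lambda z$ obeys

$$
\dot\chi=-(A^\top+\theta I)\chi+C^\top w_y-\Lambda w_z . \tag{8}
$$

It therefore decays in the absence of disturbances, whatever the excitation.

Partition $\Lambda$ and $\eta$ according to $(x,p)$, and define

$$
S=\Lambda_{pp}-\Lambda_{px}\Lambda_{xx}^{-1}\Lambda_{xp},\qquad
\sigma=\eta_p-\Lambda_{px}\Lambda_{xx}^{-1}\eta_x . \tag{9}
$$

Substituting $\eta=\Lambda z+\chi$ gives

$$
\sigma-Sp=\chi_p-\Lambda_{px}\Lambda_{xx}^{-1}\chi_x . \tag{10}
$$

It remains to solve $Sp\approx\sigma$ on $\mathcal M$ without inverting $S$.

### 4.2 Convex lifting of the constraint

For an order $d\ge1$, let $m_d(p)=(1,p,p\otimes p,\dots,p^{\otimes d})$ and $g(p)=\rho^2-|p|^2$. Define

$$
X(p)=\operatorname{diag}\big(m_d\,m_d^\top,\ g\,m_{d-1}m_{d-1}^\top\big),\qquad G=\begin{bmatrix}-\sigma&S&0\end{bmatrix}, \tag{11}
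$$

where $G$ is padded with zeros to the size of $X$. The entries of $X(p)$ have degree at most $2d$. For $p\in\mathcal M$,
$$X(p)\succeq0,\qquad GX(p)=(Sp-\sigma)\begin{bmatrix}m_d(p)^\top&0\end{bmatrix}.$$

Let $\mathcal X_d$ be the affine hull of $X(\mathcal M)$, and let $\Pi$ be the orthogonal projector onto its direction space. Both are constant.

For $\mathbf{SO}(3)$ and $d=1$, the second block of $X$ vanishes. Then $X(p)=rr^\top$ with $r=(1,p)\in\mathbb R^{10}$, and $\mathcal X_1$ has dimension $34$.

**Definition 2.** A pair $(S,p)\in\mathbb R^{N\times N}\times\mathcal M$ is *$\mu$-well-posed* if $|S(p'-p)|\ge\mu|p'-p|$ for all $p'\in\mathcal M$. It is *well posed* if this holds for some $\mu>0$.

The order $d$ is *lossless* if, for all $\mu,L>0$, there is $\kappa>0$ such that

$$
\|X-X(p)\|\le\kappa\big(\|GX\|+\|X_-\|+|Sp-\sigma|\big) \tag{12}
$$

for every $\mu$-well-posed pair with $\|S\|\le L$, every $\sigma\in\mathbb R^N$ and every $X\in\mathcal X_d$.

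On $\mathbf{SO}(3)$, compactness shows that a pair is well posed exactly when $p$ is the only rotation solving $Sp'=Sp$ and the linearized equations at $p$ have rank three. With exact data, (12) says that the convex conditions $GX=0$ and $X\succeq0$ have the single solution $X(p)$ in $\mathcal X_d$.

**Theorem 1** (Lossless lifting).

(i) For $\mathcal M=\mathbf{SO}(3)$, the order $d=1$ is lossless.

(ii) Under Assumption 1, every order $d\ge d_0$ is lossless, where $d_0$ depends only on $N$ and on the number of components of $h$.

The proof is given in Appendix 7.1. In both parts the order is independent of $\mu$. The bound on $d_0$ in (ii) comes from an effective Positivstellensatz and is far too large for computation.

### 4.3 State reconstruction and cascade stability

For a gain $k>0$, the second stage is

$$
\dot{\hat X}=-k\,\Pi\big(G^\top G\hat X+\hat X_-\big),\qquad \hat X(t_0)\in\mathcal X_d . \tag{13}
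$$

This is the gradient flow on $\mathcal X_d$ of the convex function $\frac12\|GX\|^2+\frac12\|X_-\|^2$. Its right-hand side is globally Lipschitz in $\hat X$.

The estimate is $\hat z=(\hat x,\hat p)$. Here $\hat p$ consists of entries $2$ to $N+1$ of the first column of $\hat X$, and

$$
\hat x=\Lambda_{xx}^{-1}(\eta_x-\Lambda_{xp}\hat p). \tag{14}
$$

To state the converse, we call an *estimator* any map from a guess $\hat z(t_0)\in\mathbb R^n\times\mathcal M$ and the signals $(A,C,u,\boldsymbol y)$ on $[t_0,t]$ to an estimate $\hat z(t)$. It is *consistent* if it reproduces every undisturbed solution of (1) when started on it. It *converges robustly* along a solution with $w_z=0$ if, for some $K,\lambda>0$,

$$
|\hat z(t)-z(t)|^2\le Ke^{-\lambda(t-t_0)}|\hat z(t_0)-z(t_0)|^2+K\int_{t_0}^t|w_y|^2ds \tag{15}
$$

for all $t\ge t_0\geq0$, all guesses and all $w_y$. The cascade (7), (13), (14) becomes an estimator when it is initialized by $\eta(t_0)=\hat z(t_0)$ and $\hat X(t_0)=X(\hat p(t_0))$.

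**Theorem 2** (Cascade interconnection). Let Assumptions 1 and 2 hold, let $d$ be lossless, and let $\theta,k>0$ be arbitrary. Set $E=|\chi|^2+\|\hat X-X(p)\|^2$.

(i) If the solution is uniformly observable on $\mathcal M$, there are $K,\lambda>0$ such that $|\hat z-z|^2\le KE$ and

$$
E(t)\le Ke^{-\lambda(t-t_0)}E(t_0)+K\int_{t_0}^te^{-\lambda(t-s)}|w(s)|^2ds \tag{16}
$$

for all $t\ge t_0\ge0$, all $\eta(t_0)$ and all $\hat X(t_0)\in\mathcal X_d$.

(ii) For a solution with $w_z=0$, the following are equivalent:

- (a) the solution is uniformly observable on $\mathcal M$;
- (b) the cascade converges robustly along it;
- (c) some consistent estimator converges robustly along it.

The proof is given in Appendix 7.2. Combining the two theorems with Section 3 gives the following.

**Corollary 1** (Dual IMU). For (3), with bounded $a_T$ and either output in (5), the cascade with $d=1$ converges robustly if and only if the motion is uniformly observable on $\mathbf{SO}(3)$. With accelerometer biases, the same equivalence holds on the set defined by (6), at a fixed order independent of the motion.

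**Remark 2.** Without biases, (13) adds $34$ states to the ambient observer and requires a $10\times10$ symmetric eigendecomposition. The attitude estimate $Z_T^\top\hat\Gamma^\top Z_B$ lies in $\mathbb R^{3\times3}$, and replacing it by a nearest rotation at most doubles its error. Gyroscope errors enter (4) as a disturbance $w_z$, which is bounded when these errors, $\xi$ and $\nu$ are bounded. Their effect is covered by (16) as long as (2) holds.

## 5. Examples and Limits of Simpler Designs

This section considers two bearing-only motions that can be analyzed in closed form. In both, $\Omega=\omega_T=0$ and $R=I_3$. The IMU signals and the relative position are periodic, as in a proximity maneuver between spacecraft.

### 5.1 Linear liftings

One might try to recover the lost observability by adding products of states to the linear model. We call a *linear lifting* a map $\varphi(t,z)$, polynomial in $z$ and $C^1$ in $t$, with three properties:

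- $\Gamma$ is a fixed linear function of $\varphi$;
- $\dot\varphi=A_\varphi(t)\varphi+u_\varphi(t)$ along all solutions of (4) with $\Gamma\in\mathbf{SO}(3)$;
- its output equations $C_\varphi(t)\varphi=y_\varphi(t)$ hold for every $z\in\mathbb R^6\times\mathbf{SO}(3)$ that satisfies (5) at time $t$.

The dimension is arbitrary, and all coefficients may depend on the measured signals. Consider the motion

$$
\xi=(\cos t,\ 2\sin t,\ 0),\qquad a_T=\ddot b,\qquad a_B=\ddot\xi+\ddot b,\qquad b=(-2\cos2t,\ \sin2t,\ 0). \tag{17}
$$

**Proposition 1.** The motion (17) is uniformly observable on $\mathbf{SO}(3)$. Nevertheless, every linear lifting has a second solution with the same outputs and a different, constant, $\Gamma$-component.

The obstruction is the complex rotation

$$
\Gamma^c=\frac13\begin{bmatrix}5&4i&0\\4i&-5&0\\0&0&-3\end{bmatrix}, \tag{18}
$$

which explains the measurements exactly. Linear equations cannot exclude it, whereas the term $\hat X_-$ in (13) does.

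### 5.2 The convex hull

One might instead keep the state in $\mathbb R^{15}$ and constrain $\Gamma$ to the convex hull of $\mathbf{SO}(3)$. Let the body coast while the target maneuvers:

$$
\xi=(\cos t,\ \sin t,\ \cos3t),\qquad a_B=0,\qquad a_T=-\ddot\xi . \tag{19}
$$

**Proposition 2.** The motion (19) is uniformly observable on $\mathbf{SO}(3)$. However, for every $\lambda\in(0,1]$, the triple $(\lambda\xi,\lambda\nu,\lambda I_3)$ solves (4) with the same bearing, and $\lambda I_3$ lies in the convex hull of $\mathbf{SO}(3)$.

Both propositions are proved in Appendix 7.3. By Corollary 1, the proposed observer converges on both motions.

### 5.3 The least-squares relaxation

A third alternative is the standard semidefinite relaxation of the problem of minimizing $r^\top Wr$ over $\mathbf{SO}(3)$:

$$
\min\{\langle W,X\rangle\mid X\in\mathcal X_1,\ X\succeq0\}. \tag{20}
$$

It uses the same matrices as (13), with a linear cost. Its behavior at low noise depends on the number of independent equations.

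**Theorem 3** (Exactness at low noise). Let $(S,p)$ be well posed on $\mathbf{SO}(3)$, and let $W_0=G^\top G$ with $G=[-Sp\ \ S]$. Then $\operatorname{rank}S\ge4$, and the following hold.

(i) If $\operatorname{rank}S\ge5$, then for every symmetric $W$ sufficiently close to $W_0$, problem (20) has the unique solution $X(p')$, where $p'$ minimizes $r^\top Wr$ on $\mathbf{SO}(3)$.

(ii) There is a well-posed pair of rank four for which matrices $W\succeq0$ arbitrarily close to $W_0$ make the value of (20) strictly smaller than the true minimum.

The proof is given in Appendix 7.4. Observability alone therefore does not guarantee low-noise exactness of (20), while Theorem 1 needs no additional rank condition.

## 6. Conclusions

For systems of the form (1) with one rotation, the observability lost by an ambient-space Riccati observer is fully restored by a convex flow on second moments. The resulting observer has a fixed dimension and converges robustly whenever any consistent estimator of the same model does. Linear liftings with instantaneous outputs and the convex hull both fall short on explicit dual-IMU motions. The same construction works on other regular compact algebraic sets, at a degree independent of the motion.

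The constant $\kappa$ is obtained by compactness, so the convergence rate is not explicit. A practical order for accelerometer biases, the use of the sign of the bearing, and the estimation of gyroscope biases are not addressed here.

## 7. Appendix

### 7.1 Proof of Theorem 1

Let $\zeta$ denote a variable in $\mathbb R^N$. Every matrix $\Delta$ in the direction space of $\mathcal X_d$ equals $\ell(X(\zeta))$ entrywise, where $\ell$ is a finite linear combination of evaluations at points of $\mathcal M$ and $\ell(1)=0$.

Call a polynomial $f$ *null* if $\ell(f^2)=0$. We use the identity

$$
\sum_i\ell\big((\zeta_if)^2\big)=\rho^2\ell(f^2)-\ell(gf^2). \tag{21}
$$

For a well-posed pair $(S,p)$, put $\psi(\zeta)=S(\zeta-p)$. Consider the following property of the order $d$.

**(K)** For every well-posed pair, such a functional $\ell$ vanishes on all polynomials of degree at most $2d$ whenever

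- (K1) $\ell(\psi_jf)=0$ for all $j$ and all $f$ with $\deg f\le d$;
- (K2) for all $f$ with $f(p)=0$, one has $\ell(f^2)\ge0$ if $\deg f\le d$, and $\ell(gf^2)\ge0$ if $\deg f\le d-1$.

*Step 1: (K) implies that $d$ is lossless.* Suppose that (12) fails for some $\mu,L$. Then there are $S_j,p_j,\sigma_j,X_j$ with

$$
\varepsilon_j:=\|X_j-X(p_j)\|>j\big(\|G_jX_j\|+\|(X_j)_-\|+|S_jp_j-\sigma_j|\big).
$$

Put $\Delta_j=(X_j-X(p_j))/\varepsilon_j$. Along a subsequence,
$$S_j\to S,\qquad p_j\to p,\qquad \Delta_j\to\Delta,\qquad \varepsilon_j\to\varepsilon\in[0,\infty].$$
The pair $(S,p)$ is $\mu$-well-posed and $\|\Delta\|=1$. Let $\ell$ represent $\Delta$.

If $\varepsilon=\infty$, then $X_j/\varepsilon_j\to\Delta$, so $\Delta\succeq0$. The constant $1$ is null. By (21) and induction, every monomial of degree at most $d$ is null. The Cauchy–Schwarz inequality gives $\ell=0$ up to degree $2d$. Hence $\Delta=0$, a contradiction.

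If $\varepsilon<\infty$, then $S_jp_j-\sigma_j\to0$, so $G_j\to G=[-Sp\ \ S\ \ 0]$. Moreover,
$$G_j\Delta_j=\frac{G_jX_j-G_jX(p_j)}{\varepsilon_j}\to0 .$$
Thus $G\Delta=0$, which is (K1).

Now let $f(p)=0$, and let $v_j$ be a coefficient vector of $f-f(p_j)$, placed in either block of $X$. Then $X(p_j)v_j=0$, and so
$$v_j^\top\Delta_jv_j=\frac{v_j^\top X_jv_j}{\varepsilon_j}\ge-\frac{|v_j|^2}{j}.$$
Passing to the limit gives (K2). Property (K) yields $\Delta=0$, again a contradiction.

*Step 2: (K) holds for $\mathbf{SO}(3)$ and $d=1$.* We use the notation of Appendix 7.5. Parametrize rotations by unit quaternions $q$.

The nine entries of the rotation, together with $|q|^2$, form a basis of the space $\mathcal Q$ of quadratic forms in $q$. Hence affine functions on $\mathbf{SO}(3)$ are identified with $\mathcal Q$, and functions of degree at most two with the space $\mathcal H$ of quartic forms. In particular, $\dim\mathcal X_1=35-1$.

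Let $o$ be a quaternion of $p$, and let $U\subset\mathcal Q_o$ be spanned by the $\psi_j$. Well-posedness says that $U$ is nondegenerate and that $o$ is its only real zero. The hypotheses on $\ell$ read
$$\ell(|q|^4)=0,\qquad \ell(U\mathcal Q)=0,\qquad \ell(f^2)\ge0\ \text{ for } f\in\mathcal Q_o .$$

Suppose that $\ell$ is nonzero on $\mathcal Q_o\mathcal Q_o$. By Lemma 3, $o$ is the only complex zero of $U$. By Lemma 2(i), $\ell$ is then a multiple of the evaluation at $o$. That evaluation vanishes on $\mathcal Q_o\mathcal Q_o$, a contradiction.

So $\ell$ vanishes on $\mathcal Q_o\mathcal Q_o$. It also vanishes on the other two summands of (24), taken with $f_1,f_2,f_3\in U$. Hence $\ell=0$.

*Step 3: (K) holds under Assumption 1 for $d\ge d_0$.* Put $\tilde\zeta=\zeta-p$. Well-posedness and Assumption 1 imply that $Sv\ne0$ for every nonzero $v\in\ker\partial h(p)$. We can therefore choose $N$ components of $(h,\psi)$, forming a vector $\mathbf f$, whose Jacobian at $p$ is invertible.

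Write $\mathbf f=F(\zeta)\tilde\zeta$ with $F$ affine in $\zeta$, and let $\phi=\det F$. Then

$$
\deg\phi\le N,\qquad \phi(p)\ne0,\qquad \phi\,\tilde\zeta=\operatorname{adj}(F)\,\mathbf f . \tag{22}
$$

The system $h=0$, $\psi=0$, $\phi=0$, $g\ge0$ has no real solution. The effective Positivstellensatz (Lombardi et al., 2020, Theorem 1.4.2) therefore provides sums of squares $s_0,s_1$ and polynomials $\alpha_j,\alpha_j',\alpha''$ such that

$$
1+s_0+s_1g=\sum_j\alpha_jh_j+\sum_j\alpha'_j\psi_j+\alpha''\phi . \tag{23}
$$

All terms have degree at most some $D$. This bound depends only on the number of variables and on the number and degrees of the constraints. Set $d_0=D+N+2$.

Multiply (23) by $|\tilde\zeta|^2$. By (22), the right-hand side becomes a combination of the $h_j$ and $\psi_j$ with multipliers of degree at most $d$. The functional $\ell$ annihilates it, since $h=0$ on $\mathcal M$ and (K1) holds. On the left, (K2) gives $\ell(|\tilde\zeta|^2s_0)\ge0$ and $\ell(|\tilde\zeta|^2s_1g)\ge0$.

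It follows that $\ell(|\tilde\zeta|^2)\le0$, so every $\tilde\zeta_i$ is null. By (21), (K2) and induction, the product of $\tilde\zeta_i$ with any monomial of degree at most $d-1$ is null. These products span the polynomials of degree at most $d$ that vanish at $p$. By Cauchy–Schwarz, $\ell$ vanishes on all monomials in $\tilde\zeta$ of degrees $2$ to $2d$.

Finally, $0=\ell(\mathbf f)=F(p)\ell(\tilde\zeta)$ gives $\ell(\tilde\zeta)=0$. Together with $\ell(1)=0$, this proves (K). $\square$

### 7.2 Proof of Theorem 2

Below, $c$ denotes constants independent of $t$, $t_0$ and the initial conditions.

(i) Integrating (7) gives

$$
\Lambda(t)=e^{-\theta(t-t_0)}\Phi(t_0,t)^\top\Phi(t_0,t)+\int_{t_0}^te^{-\theta(t-s)}\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,ds .
$$

By Assumption 2, $\|\Lambda\|\le L$ for some $L$.

Let $\tilde z$ be as in Definition 1. Using the first term for $t\le t_0+\delta$, and (2) afterwards, we obtain

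$$
\tilde z^\top\Lambda(t)\tilde z\ge\mu_1|\tilde z|^2,\qquad \mu_1=e^{-\theta\delta}\min\{\mu,\ c_0^{-2}(1+\delta)^{-2a}\}.
$$

Taking $p'=p(t)$ gives $\Lambda_{xx}\succeq\mu_1I$. Minimizing over $\tilde x$ gives
$$(p'-p)^\top S(p'-p)\ge\mu_1|p'-p|^2 .$$
Hence $(S(t),p(t))$ is $\mu_1$-well-posed and $\|S\|\le L$, so (12) holds with a single $\kappa$ for all $t$. By (10), both $|Sp-\sigma|$ and $\|GX(p)\|$ are at most $c|\chi|$.

The transition matrix of (8) is $e^{-\theta(t-s)}\Phi(s,t)^\top$, whose norm is at most $ce^{-\theta(t-s)/2}$. By Cauchy–Schwarz,

$$
|\chi(t)|^2\le ce^{-\theta(t-t_0)}|\chi(t_0)|^2+c\int_{t_0}^te^{-\theta(t-s)/2}|w|^2ds .
$$

The error $\Delta=\hat X-X(p)$ lies in the range of $\Pi$. Since $X(p)\succeq0$, we have $\langle\Delta,\hat X_-\rangle\ge\|\hat X_-\|^2$. Also,
$$\langle G\Delta,G\hat X\rangle\ge\tfrac12\|G\hat X\|^2-\tfrac12\|GX(p)\|^2,\qquad \big\|\tfrac{d}{dt}X(p)\big\|\le c|w_z| .$$
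Therefore

$$
\frac{d}{dt}\|\Delta\|^2\le-k\big(\|G\hat X\|^2+\|\hat X_-\|^2\big)+c|\chi|^2+c|w_z|\,\|\Delta\| .
$$

Squaring (12) gives $\|G\hat X\|^2+\|\hat X_-\|^2\ge\|\Delta\|^2/(3\kappa^2)-c|\chi|^2$. With Young's inequality,

$$
\frac{d}{dt}\|\Delta\|^2\le-\frac{k}{6\kappa^2}\|\Delta\|^2+c\big(|\chi|^2+|w|^2\big).
$$

Combining this with the bound on $\chi$ proves (16) for any $0<\lambda<\min\{\theta/2,\ k/(6\kappa^2)\}$.

The bound $|\hat z-z|^2\le KE$ follows from $|\hat p-p|\le\|\Delta\|$ and
$$\hat x-x=\Lambda_{xx}^{-1}\big(\chi_x-\Lambda_{xp}(\hat p-p)\big).$$

(ii) The map $X(\cdot)$ is Lipschitz on $\mathcal M$, so the prescribed initialization gives $E(t_0)\le c|\hat z(t_0)-z(t_0)|^2$. Thus (a) implies (b).

When the cascade is started on an undisturbed solution, $\chi\equiv0$, so $GX(p)=0$ and $X(p)$ is an equilibrium of (13). The cascade is therefore consistent, and (b) implies (c).

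For the last implication we use a standard indistinguishability argument (cf. Allan et al., 2021). Fix $t\ge\delta$ and $\tilde z$ as in Definition 1. Then $z'(s)=z(s)+\Phi(s,t)\tilde z$ is an undisturbed solution in $\mathbb R^n\times\mathcal M$.

Start the estimator at $z'(t-\delta)$ and apply the noise $w_y(s)=C(s)\Phi(s,t)\tilde z$. The estimator receives the exact output of $z'$, so $\hat z(t)=z'(t)$ by consistency. Inequality (15) yields

$$
|\tilde z|^2\le Ke^{-\lambda\delta}c_0^2(1+\delta)^{2a}|\tilde z|^2+K\int_{t-\delta}^t|C(s)\Phi(s,t)\tilde z|^2ds .
$$

For large $\delta$, the first coefficient is at most $1/2$. This gives (2) with $\mu=1/(2K)$. $\square$

### 7.3 Proofs of Propositions 1 and 2

For both motions, $A$ and $C$ are analytic and $2\pi$-periodic. Suppose that (2) fails for $\delta=2\pi$. Normalizing a violating sequence and passing to the limit gives a nonzero solution $(\tilde\xi,\tilde\nu,\tilde\Gamma)$ of the homogeneous system with $\tilde\xi\times\xi\equiv0$.

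After rescaling, either $I_3+\tilde\Gamma\in\mathbf{SO}(3)$, or $\tilde\Gamma$ is tangent to $\mathbf{SO}(3)$ at $I_3$ and hence skew-symmetric, possibly zero. It suffices to exclude both cases.

*Proposition 1.* Here $\tilde\xi=-\tilde\Gamma b+\alpha+\beta t$ for constant vectors $\alpha,\beta$. The terms proportional to $t$ give $\beta\times\xi\equiv0$, so $\beta=0$.

The components of $\tilde\xi$ are then quadratic forms in $(\cos t,\sin t)$. They satisfy $\tilde\xi_3=0$ and $2\sin t\,\tilde\xi_1=\cos t\,\tilde\xi_2$. Hence $\tilde\xi=(\lambda_1\cos t+\lambda_2\sin t)\,\xi$. Comparing coefficients gives

$$
\tilde\Gamma e_1=(\lambda_1/4,\ -\lambda_2/2,\ 0),\qquad \tilde\Gamma e_2=(-\lambda_2/2,\ -\lambda_1,\ 0).
$$

Conversely, every complex choice of $\lambda_1,\lambda_2$ and $\tilde\Gamma e_3$ defines a complex solution.

If $\tilde\Gamma$ is skew-symmetric, then $\lambda_1=\lambda_2=0$ and $\tilde\Gamma=0$.

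If $I_3+\tilde\Gamma$ is a real rotation, orthogonality of its first two columns gives $\lambda_2(2-3\lambda_1/4)=0$. The value $\lambda_1=8/3$ makes the first column longer than one, so $\lambda_2=0$. Unit length of both columns then gives $\lambda_1\in\{0,-8\}\cap\{0,2\}$. Thus $\lambda_1=0$ and again $\tilde\Gamma=0$.

In both cases $\tilde\xi=0$, which proves uniform observability on $\mathbf{SO}(3)$.

Now take $\lambda_1=8/3$, $\lambda_2=-8i/3$ and $\tilde\Gamma e_3=-2e_3$. This gives a complex solution $z^c(t)$ of (4) and (5) whose matrix component is (18). This matrix satisfies $\Gamma^{c\top}\Gamma^c=I_3$ and $\det\Gamma^c=1$.

At each time, the dynamics and the output equations of a linear lifting are polynomial identities on the product of a real linear space and $\mathbf{SO}(3)$. Since $\mathbf{SO}(3)$ is Zariski dense in $\mathbf{SO}(3,\mathbb C)$, they also hold at $z^c(t)$. Their coefficients are real, so $\operatorname{Re}\varphi(t,z^c(t))$ solves the lifted system with the same outputs. Its $\Gamma$-component is $\operatorname{Re}\Gamma^c\ne I_3$. $\square$

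*Proposition 2.* Here $\tilde\xi=\tilde\Gamma\xi+\alpha+\beta t$, and $\beta=0$ as before.

Comparing the Fourier modes of frequencies $6$, $4$ and $3$ shows that the only polynomials of degree at most two vanishing on the curve (19) are the multiples of $\zeta_1^2+\zeta_2^2-1$. The components of $(\tilde\Gamma\zeta+\alpha)\times\zeta$ vanish on this curve and at the origin, so they vanish identically.

Hence $\alpha=0$ and $\tilde\Gamma$ is a multiple of $I_3$. Either of the two cases above then forces $\tilde\Gamma=0$ and $\tilde\xi=0$.

The scaled triples solve (4) because $a_B=0$. The convex hull of $\mathbf{SO}(3)$ contains $I_3$. It also contains $0$, the average of the four diagonal rotations, and therefore contains $\lambda I_3$. $\square$

### 7.4 Proof of Theorem 3

Let $U$ and $o$ be as in Step 2 of Appendix 7.1. Then $\dim U=\operatorname{rank}S$, which is at least four by Lemma 1. The cost $r^\top W_0r$ is the quartic $F_0=\sum_j\psi_j^2$.

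(i) Let $\Sigma$ be the cone of sums of squares of elements of $\mathcal Q_o$. It has nonempty interior in $\mathcal Q_o\mathcal Q_o$.

If $F_0$ were on its boundary, some nonzero $\ell$ would be nonnegative on $\Sigma$ with $\ell(F_0)=0$. Cauchy–Schwarz would give $\ell(U\mathcal Q_o)=0$, and Lemma 3 would give $\dim U=4$. So $F_0$ is an interior point of $\Sigma$.

Let $F$ be the quartic of a nearby matrix $W$. A minimizer $o'$ of $F$ on the unit sphere can be chosen close to $o$, and $F-F(o')|q|^4$ vanishes to second order at $o'$.

Compose this form with an orthogonal map close to the identity that sends $o$ to $o'$. The result lies in $\mathcal Q_o\mathcal Q_o$ and is close to $F_0$, so it is interior to $\Sigma$. It therefore remains in $\Sigma$ after we subtract a small positive multiple of the sum of the squares of a basis of $\mathcal Q_o$.

Consequently $F-F(o')=r^\top Hr$ on $\mathbf{SO}(3)$, where $H\succeq0$ has kernel spanned by $(1,p')$ and $p'$ is the rotation of $o'$. For $X\in\mathcal X_1$ with $X\succeq0$,
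$$\langle W,X\rangle-F(o')=\langle H,X\rangle\ge0,$$
with equality only for $X=X(p')$.

(ii) The forms $f_j=q_j^2-q_0^2$, $j=1,2,3$, meet transversally at the eight points $(1,\pm1,\pm1,\pm1)$. Label these points $o_0,\dots,o_7$, and let $\epsilon_i$ be the product of the coordinates of $o_i$. The only relation among the values of a quadratic form at these points is $\sum_i\epsilon_if(o_i)=0$.

We can therefore choose $f_4$ with
$$f_4(o_0)=0,\qquad f_4(o_i)=\epsilon_i\quad(1\le i\le6),\qquad f_4(o_7)=-6\epsilon_7 .$$
The equations $f_1=\dots=f_4=0$ define a well-posed pair of rank four with solution $o=o_0/2$. Its cost is $F_0=\sum_{j=1}^4 f_j^2$.

Define
$$\ell(F)=\sum_{i=1}^6F(o_i)-\tfrac16F(o_7).$$
For $f\in\mathcal Q_o$, the relation gives $f(o_7)^2\le6\sum_{i=1}^6f(o_i)^2$, so $\ell(f^2)\ge0$. Moreover, $\ell(F_0)=0$, and $\ell(v^2)>0$ for some $v\in\mathcal Q_o$.

By well-posedness, $F_\varepsilon=F_0-\varepsilon v^2$ is nonnegative for small $\varepsilon>0$, and it vanishes at $o$. It is not a sum of squares, because the squared forms would lie in $\mathcal Q_o$ while $\ell(F_\varepsilon)<0$.

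Problem (20) is strictly feasible, as the Haar average of $X(p)$ shows. By semidefinite duality, its value is the largest $\gamma$ for which $F_\varepsilon-\gamma|q|^4$ is a sum of squares, and this maximum is attained. The value is thus negative, while the true minimum is zero.

For large $c$, the form
$$c^2|q|^4-v^2=(c|q|^2-v)(c|q|^2+v)$$
is a sum of squares, with a Gram matrix $H_0\succeq0$. The matrix $W=W_0+\varepsilon H_0\succeq0$ represents $F_\varepsilon+\varepsilon c^2|q|^4$. It has the same gap, and it tends to $W_0$ as $\varepsilon\to0$. $\square$

### 7.5 Technical Lemmas

Let $\mathcal Q$ and $\mathcal H$ be the spaces of real quadratic and quartic forms in $q\in\mathbb R^4$. Fix a unit vector $o$, and choose orthonormal coordinates $(q_0,\dots,q_3)$ in which $o=(1,0,0,0)$.

Let $\mathcal Q_o$ be the space of quadratic forms vanishing at $o$. A product of two spaces means the span of the products of their elements. Zeros are understood projectively. By inspection of monomials, $\mathcal Q_o\mathcal Q_o$ consists of the quartics that vanish to second order at $o$.

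A subspace of $\mathcal Q_o$ is *nondegenerate* if it contains three forms $f_1,f_2,f_3$ with independent differentials at $o$. For any such forms, over $\mathbb R$ or $\mathbb C$,

$$
\mathcal H=\mathcal Q_o\mathcal Q_o\ \oplus\ q_0^2\operatorname{span}\{f_1,f_2,f_3\}\ \oplus\ \operatorname{span}\{|q|^4\}. \tag{24}
$$

**Lemma 1.** If $U\subset\mathcal Q_o$ is nondegenerate and $o$ is its only real zero, then $\dim U\ge4$.

*Proof.* Otherwise $U$ has a basis $f_1,f_2,f_3$. The map $(f_1,f_2,f_3)/|q|^2$ from $\mathbb{RP}^3$ to $\mathbb R^3$ then has $0$ as a regular value, with exactly one preimage.

For a smooth map from a closed manifold to a connected manifold of the same dimension, the parity of the number of preimages is the same for all regular values (Milnor, 1965, §4). Our map has bounded image, so some regular value has no preimage. This is a contradiction. $\square$

**Lemma 2.** Let $\mathcal N\subset\mathcal Q_o$ be nondegenerate, with $o$ as its only complex zero.

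(i) A linear functional on $\mathcal H$ that vanishes on $\mathcal N\mathcal Q$ is a multiple of the evaluation at $o$.

(ii) If $\dim\mathcal N\ge5$, a linear functional on $\mathcal Q_o\mathcal Q_o$ that vanishes on $\mathcal N\mathcal Q_o$ is zero.

*Proof.* Complexify all spaces. By Bertini's theorem, three general forms $f_1,f_2,f_3\in\mathcal N$ meet transversally away from $o$. By nondegeneracy, they also meet transversally at $o$. By Bézout's theorem, their common zeros are eight distinct points $o_0=o,o_1,\dots,o_7$. Choose $f_4\in\mathcal N$ that vanishes at none of $o_1,\dots,o_7$.

We use two classical facts about this intersection (Eisenbud et al., 1996; Blekherman, 2012, Sections 2.1–2.2).

- Every form vanishing at the eight points belongs to the ideal $(f_1,f_2,f_3)$.
- The values of quadratic forms at these points satisfy exactly one linear relation $\sum_{i=0}^7c_if(o_i)=0$, and all $c_i$ are nonzero (Cayley–Bacharach).

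By the first fact, a functional on $\mathcal H$ that vanishes on $f_j\mathcal Q$ for $j=1,2,3$ has the form

$$
\ell(F)=\sum_{i=0}^7a_iF(o_i). \tag{25}
$$

By the second, the vector $(f(o_1),\dots,f(o_7))$ ranges over $\mathbb C^7$ as $f$ ranges over $\mathcal Q$. It ranges over the hyperplane $\sum_{i\ge1}c_ix_i=0$ as $f$ ranges over $\mathcal Q_o$.

(i) We have $0=\ell(f_4f)=\sum_{i\ge1}a_if_4(o_i)f(o_i)$ for all $f\in\mathcal Q$. Hence $a_i=0$ for $i\ge1$.

(ii) Extend the functional by zero on the last two summands of (24). The extension $\ell$ vanishes on $f_j\mathcal Q$ for $j=1,2,3$, so it has the form (25). For $f\in\mathcal N$, the condition $\ell(f\mathcal Q_o)=0$ says that $(a_if(o_i))_{i\ge1}$ is proportional to $(c_i)_{i\ge1}$.

Suppose that some $a_i$ with $i\ge1$ is nonzero. Taking $f=f_4$ shows that all of them are nonzero. Every $f\in\mathcal N$ then agrees with a multiple of $f_4$ at the eight points, so $f\in\operatorname{span}\{f_1,\dots,f_4\}$. This contradicts $\dim\mathcal N\ge5$.

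Hence $\ell$ is a multiple of the evaluation at $o$, which vanishes on $\mathcal Q_o\mathcal Q_o$. $\square$

**Lemma 3.** Let $U$ be as in Lemma 1. Suppose that a nonzero linear functional on $\mathcal Q_o\mathcal Q_o$ vanishes on $U\mathcal Q_o$ and is nonnegative on squares. Then $\dim U=4$, and $o$ is the only complex zero of $U$.

*Proof.* The functionals that vanish on $U\mathcal Q_o$ and are nonnegative on squares form a closed convex cone containing no line. The cone is nonzero, so it has an extreme ray, spanned by some $\ell$.

Let $\mathcal N\supset U$ be the kernel of the positive semidefinite form $(f,f')\mapsto\ell(ff')$ on $\mathcal Q_o$. If a real functional $\ell_1$ vanishes on $\mathcal N\mathcal Q_o$, then $\ell\pm\varepsilon\ell_1$ belong to the cone for small $\varepsilon$. By extremality, $\ell_1$ is a multiple of $\ell$.

Suppose that $\mathcal N$ has a complex zero $o'\ne o$, and pick $i\ge1$ with $o'_i\ne0$. The real and imaginary parts of the evaluation at $o'$ vanish on $\mathcal N\mathcal Q_o$. This evaluation is therefore a nonzero complex multiple of $\ell$ on $\mathcal Q_o\mathcal Q_o$. Consequently,

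$$
\frac{o'_j}{o'_i}=\frac{\ell(q_i^3q_j)}{\ell(q_i^4)}\in\mathbb R,\qquad j=0,\dots,3 .
$$

Thus $o'$ is a second real zero of $U$, which is excluded.

So $o$ is the only complex zero of $\mathcal N$. Since $\ell\ne0$, Lemma 2(ii) gives $\dim\mathcal N\le4$. Lemma 1 gives $\dim U\ge4$. Hence $U=\mathcal N$, and both claims follow. $\square$
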